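\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{exmp}[thm]{Example}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}

\title{Gradient Flow and Occam's Razor \\ in Deep Power Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Deep networks are believed to favor solutions in which most neurons can be pruned. For monomial activations of large degree, such subnetworks are known to be the critical points of the parametrization, but this does not say whether training reaches them. We prove that it does. Consider a fully-connected network of any depth and width, with a power activation of degree $r>2$, trained on $n$ generic points by unregularized gradient flow on the logistic or exponential loss. For almost every initialization from which the flow separates the data, the normalized weights converge to a network with fewer than $4n$ non-zero neurons in each hidden layer, none of them redundant. This bound is optimal up to the factor $4$. The result holds for all but finitely many $r$, including every transcendental $r$ and every sufficiently large integer. Its core is an algebraic finiteness theorem for the fixed points of backpropagation.
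\end{abstract}

\section{Introduction}\label{sec:intro}
Trained neural networks can often be pruned to a small fraction of their size \cite{frankle}. This suggests that gradient-based learning applies a form of Occam's Razor: given more neurons than the data require, it ends up using few of them. Singular Learning Theory (SLT) \cite{watanabe} proposes a geometric reason, namely that learning is drawn towards parameters where the model degenerates. Kohn, Marchetti, Shabir, Shahverdi and Wang \cite{kmssw} recently identified these parameters for deep networks with a monomial activation of large degree. They showed that the Jacobian of the parametrization loses rank exactly at the \emph{subnetworks}, i.e., where some neuron is inactive or redundant. Their theorem is static, and leaves open the question that motivates it: does training converge to a subnetwork, and if so, to how small a one?

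In this work, we answer this question for binary classification. We consider deep fully-connected networks whose activation is positively homogeneous of real degree $r>2$, a class that contains monomials and powers of ReLU. The dynamics is the ordinary gradient flow of the logistic or exponential loss. There is no weight decay and no noise, and the initialization need not be small. As is customary in the study of implicit bias \cite{lyuli,jitel}, we restrict attention to trajectories that at some point separate the data.

Our main result is that, for almost every dataset of size $n$ and almost every such trajectory, \emph{fewer than $4n$ neurons survive in each hidden layer}, regardless of the width and the depth. The weights of the survivors diverge, while those of all other neurons stay bounded and disappear after normalization. Moreover, no two survivors can be merged. For monomials, the flow therefore ends at a regular, identifiable parameter of a smaller architecture, padded with zeros. We have to exclude finitely many exponents $r$, depending on the architecture and on $n$. Sufficiently large integers are never excluded, which is the regime of \cite{kmssw}, although our threshold is much larger. Transcendental numbers are never excluded either, so a single exponent, as close to $2$ as desired, serves all widths, depths and sample sizes.

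The proof has three parts. It is known that the flow converges in direction to a first-order stationary point of the margin \cite{lyuli,jitel}. We show that a stationary point with many neurons is a saddle, and that the flow almost surely avoids saddles at which the constraints imposed by the data are transversal. The main obstacle is to establish this transversality. Counting parameters does not give it, since a wide network has far more weights than the data have coordinates. We deduce it from a theorem stating that the fixed-point equations of backpropagation have finitely many solutions. As in \cite{kmssw}, the source of rigidity is the algebra of $r$-th powers in function fields. The role played there by Mason's Theorem is taken here by a determinant of logarithmic derivatives.

\section{Related Work}\label{sec:relwork}

\paragraph{Algebraic geometry of subnetworks.} Monomial networks were introduced as objects of algebraic geometry in \cite{kileel}, and are a basic model of Neuroalgebraic Geometry \cite{invitation}. For large degree, their subnetworks are the non-identifiable parameters \cite{finkel,kmssw} as well as the critical ones \cite{kmssw}. A rank theorem of the same kind holds for tanh networks \cite{grohs}. Subnetworks can be stationary for the loss on a non-negligible set of targets \cite{razor}, and in a shallow network of width two, redundant ones can be local minima of the squared loss \cite{grill}. These results describe the landscape, whereas ours describes almost every trajectory.

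\paragraph{Margin maximization.} Gradient methods maximize the margin of linear classifiers \cite{soudry}. For homogeneous networks, they converge in direction to first-order stationary points of the margin \cite{nacson,lyuli,jitel}. These need not be local optima, and \cite{vardi} asks how likely the non-optimal ones are under random initialization. Saddles of smooth objectives are avoided almost surely when they have a direction of negative curvature \cite{lee}. With constraints this can fail \cite{nouiehed}, and positive results require a non-degeneracy hypothesis \cite{davis}. For linear classifiers, the relevant hypothesis holds for generic data \cite{soudry}. We prove it for deep power networks, and conclude that the limit satisfies second-order conditions.

\paragraph{Implicit sparsity bias.} Sparsity has been derived from first-order conditions for diagonal linear networks \cite{gunasekar} and for shallow univariate ReLU networks \cite{safran}. It has also been linked to small initialization \cite{kumar}, gradient noise \cite{chen}, and mirror flows \cite{jacobs}. For deep networks with a ReLU-type activation and weight decay, local minima can be realized with $n(n+1)$ neurons per layer \cite{jacot}. Our bound for the last hidden layer is the classical concavity argument for $\ell_p$ penalties with $p<1$ \cite{rao}, while the inner layers need a different one. We are not aware of an earlier theorem showing that unregularized gradient flow prunes a deep nonlinear network on general data.

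\paragraph{Unlikely intersections.} Our finiteness theorem says that a certain variety does not meet the locus $\{u=z^r\}$ in a curve. Statements of this type originate from Ax's theorem \cite{ax}, and have been developed for subtori \cite{zilber,bmz} and for generic real powers \cite{bkw}. We borrow the use of logarithmic differentials from this literature, and give a direct, effective argument.

\section{Background}
We begin by fixing the model and recalling what is known about its training.

\subsection{Deep Power Networks and their Subnetworks}
Fix real numbers $r>2$ and $c$, and set $\sigma(z)=z^r$ for $z\geq 0$ and $\sigma(z)=c|z|^r$ for $z<0$. The choice $c=0$ gives a power of ReLU. If $r$ is an integer and $c=(-1)^r$, then $\sigma$ is a \emph{monomial}.

\begin{defn}
Let $\mathbf d=(d_0,\ldots,d_L)$ with $L\geq 2$ and $d_L=1$, and let $\cW=\bigoplus_{j=1}^L\R^{d_j\times d_{j-1}}$. The \emph{power network} with architecture $\mathbf d$ and weights $\bW=(W_1,\ldots,W_L)\in\cW$ is the function
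\begin{equation}
f_\bW(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)\cdots),
\end{equation}
with $\sigma$ acting on each entry.
\end{defn}

All norms below are Euclidean (Frobenius, for matrices). The value $f_\bW(x)$ is a $C^2$ function of $\bW$. It is positively homogeneous of degree $r^{L-1}$ in $x$, and of degree $M:=1+r+\cdots+r^{L-1}$ in $\bW$.

\begin{defn}
The $i$-th neuron of a hidden layer $j$ has \emph{incoming} weights $W_j[i,:]$ and \emph{outgoing} weights $W_{j+1}[:,i]$. It is \emph{pruned} if both vectors vanish, and it \emph{survives} otherwise.
\end{defn}

For monomials, \cite{kmssw} calls a neuron \emph{inactive} if at least one of the two vectors vanishes, and \emph{redundant} if its incoming weights are non-zero and proportional to those of another neuron in the layer. Weights with a neuron of either kind form a \emph{subnetwork}. Let $D$ be the largest hidden width, and suppose that $r>9(D(D-1))^{L-1}$. If $\bW$ is not a subnetwork, then it is \emph{regular}, meaning that the Jacobian of $\bW\mapsto f_\bW$ has maximal rank there. It is also \emph{identifiable}, meaning that $f_\bW$ determines $\bW$ up to permutations and non-zero rescalings of neurons \cite[Theorems 5.1 and A.2]{kmssw}, \cite{finkel}. We use these two facts only in Corollary \ref{cor:monomial}.

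\subsection{Gradient Flow and Margins}
Consider inputs $x_1,\ldots,x_n\in\R^{d_0}$ with labels $y_1,\ldots,y_n\in\{\pm1\}$, and put $q_s(\bW)=y_sf_\bW(x_s)$. Let $\ell(q)=e^{-q}$ or $\ell(q)=\log(1+e^{-q})$. The network is trained by the flow
\begin{equation}\label{eq:flow}
\frac{d\bW}{dt}=-\nabla\cL(\bW),\qquad \cL(\bW)=\sum_{s=1}^n\ell(q_s(\bW)).
\end{equation}
Solutions exist for all $t\geq0$, because $\int\|d\bW/dt\|^2\,dt\leq\cL(\bW(0))$. A trajectory \emph{separates} the data if $\cL(\bW(t_0))<\ell(0)$ for some $t_0$. The initializations with this property form an open set, which contains all large multiples of any weights that classify the data correctly. The long-time behavior of the flow is governed by the max-margin problem
\begin{equation}\label{eq:margin}
\min_{\bW\in\cW}\ \tfrac12\|\bW\|^2\qquad\text{subject to}\quad q_s(\bW)\geq1\ \text{ for all } s.
\end{equation}

\begin{defn}\label{def:kkt}
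Let $\bW^*$ be feasible for \eqref{eq:margin}, and let $S=\{s\mid q_s(\bW^*)=1\}$ be its set of \emph{support vectors}. Then $\bW^*$ is a \emph{KKT point} if $\bW^*=\sum_{s\in S}\lambda_s\nabla q_s(\bW^*)$ for some multipliers $\lambda_s\geq0$. A KKT point is:
\begin{itemize}
\item \emph{transversal}, if the gradients $\nabla q_s(\bW^*)$, $s\in S$, are linearly independent and all $\lambda_s$ are positive;
\item \emph{second-order}, if it is transversal and the form $Q=\sum_{s\in S}\lambda_s\nabla^2q_s(\bW^*)-I$ is negative semidefinite on the space $T=\{\nabla q_s(\bW^*)\mid s\in S\}^\perp$.
\end{itemize}
\end{defn}

Since $\bW^*\neq0$, the set $S$ of a KKT point is non-empty. The following result holds for all positively homogeneous $C^2$ models that are definable in $\R_{\exp}$, the real field with exponentiation. Power networks are of this kind.

\begin{thm}[\cite{lyuli,jitel}]\label{thm:known}
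Suppose that $\cL(\bW(t_0))<\ell(0)$. Then $\cL(\bW(t))=t^{-1+o(1)}$, and $\bW(t)/\|\bW(t)\|$ converges to $\bW^*/\|\bW^*\|$ for a KKT point $\bW^*$. Moreover, the smoothed margin $\ell^{-1}(\cL(\bW(t)))/\|\bW(t)\|^M$ is non-decreasing for $t\geq t_0$.
\end{thm}

We call $\bW^*$ the \emph{limit} of the trajectory.

\section{Motivation: From Critical Points to Attractors}\label{sec:motiv}
We now explain why Theorem \ref{thm:known} does not imply pruning, and introduce the coordinates in which we will analyze the flow. The first difficulty is that KKT points can be arbitrarily wide.

\begin{exmp}\label{ex:wide}
Take $\mathbf d=(1,D,1)$ and the single data point $x_1=y_1=1$, so that $q_1=\sum_ia_i\sigma(w_i)$. For each $k\leq D$, let $k$ neurons have the same positive weights $(w,a)$, with $w^2=ra^2$ and $kaw^r=1$, and let the others be pruned. This is a KKT point, and it is the limit of the trajectories that start on its ray. Its squared norm is proportional to $k^{(r-1)/(r+1)}$.
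\end{exmp}

Thus pruning can only hold for almost every initialization, and must come from an instability of the wide KKT points. The second difficulty is that these points are not equilibria of \eqref{eq:flow}, since the weights diverge. To bring them to a finite distance, we introduce a new time $\tau\geq0$ and rescaled weights $\bU$ by
\begin{equation}
\beta=e^{M\tau},\qquad \frac{dt}{d\tau}=e^{(2-M)\tau+\beta},\qquad t(0)=0,\qquad \bU(\tau)=e^{-\tau}\,\bW(t(\tau)).
\end{equation}
This change of variables is the same for all trajectories. By homogeneity, it turns \eqref{eq:flow} into
\begin{equation}\label{eq:rescaled}
\bU'=-\bU+\sum_{s=1}^n\mu_s\nabla q_s(\bU),\qquad \mu_s=-e^{\beta}\,\ell'(\beta q_s(\bU)),
\end{equation}
where $\bU'=d\bU/d\tau$. For the exponential loss, \eqref{eq:rescaled} is steepest descent on $\frac12\|\bU\|^2+\frac1\beta\sum_se^{\beta(1-q_s(\bU))}$. This is a penalty method for \eqref{eq:margin} with a growing penalty, of the type studied for convex problems in \cite{attouch}.

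\begin{rmk}\label{rmk:conv}
If a separating trajectory has limit $\bW^*$, then $\bU(\tau)\to\bW^*$. Indeed, $\log t(\tau)\sim\beta$, and Theorem \ref{thm:known} gives $\min_sq_s(\bW(t))\sim\log t$. Hence $\min_sq_s(\bU)\to1=\min_sq_s(\bW^*)$, which together with convergence in direction proves the claim. Equivalently, $\bW(t)/(\log t)^{1/M}\to\bW^*$.
\end{rmk}

As $\beta$ grows, a constraint with a positive multiplier holds the trajectory on its boundary. A support vector with multiplier zero, instead, might be hit and released infinitely often, and then the flow has no limiting linearization. This is why transversality is needed.

\subsection{Relation to SLT}
The derivative of $f_\bW$ with respect to any weight of a pruned neuron is the zero function. Hence the rank of the Jacobian of the parametrization, and with it the rank of the Fisher information, is at most the number of weights that do not touch a pruned neuron. By the theorem below, at the limit of training this number is at most $4n\,(d_0+4n(L-2)+1)$, whatever the widths. In this sense, the preference for degenerate parameters that SLT derives for Bayesian learning also holds for gradient flow.

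\section{Main Result}\label{sec:main}
This section contains the pruning theorem and its proof. Put $N=\dim\cW+3n(d_1+\cdots+d_{L-1})$.

\begin{thm}\label{thm:main}
Fix $\mathbf d$, $n$ and $c$. There is a finite set $\mathcal E\subset(2,\infty)$, containing no transcendental number and no integer larger than $2^{4^N}$, such that the following holds for every $r>2$ outside $\mathcal E$. For all labels, almost all inputs $(x_1,\ldots,x_n)$, and almost every initialization whose trajectory separates the data, the limit $\bW^*$ is a second-order KKT point. Moreover, if $S$ is its set of support vectors, then:
\begin{enumerate}[label=(\roman*)]
\item At most $\frac{2r}{r-1}|S|<4n$ neurons survive in each hidden layer of $\bW^*$, and at most $|S|$ in the last one.
\item Each surviving neuron has non-zero incoming and non-zero outgoing weights. No two surviving neurons of a layer have proportional activations on the support vectors.
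\item If a neuron is pruned in $\bW^*$, then its weights in $\bW(t)$ converge to finite values as $t\to\infty$. The weights of a surviving neuron have norm of order $(\log t)^{1/M}$.
\end{enumerate}
\end{thm}

The linear dependence on $n$ cannot be improved: in Appendix \ref{app:sharp} we show that $n$ neurons survive in every layer for open sets of data and initializations. For monomials, the theorem takes the following form.

\begin{cor}\label{cor:monomial}
Let $\sigma(z)=z^r$ with an integer $r>2^{4^N}$, and let $\bW^*$ be as in Theorem \ref{thm:main}. If some hidden layer has more than $2n$ neurons, then $\bW^*$ is a subnetwork. In every case, deleting the pruned neurons of $\bW^*$ leaves regular and identifiable weights, and $f_{\bW^*}$ cannot be realized if any of the remaining hidden widths is reduced.
\end{cor}
\begin{proof}
Since $\frac{2r}{r-1}n<2n+1$, the first claim follows from (i). By (ii), the surviving neurons do not form a subnetwork, so their weights are regular and identifiable. A narrower realization, padded with zeros, would contradict identifiability.
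\end{proof}

We will use two standard tools. The first is that $\R_{\exp}$ is o-minimal \cite{wilkie}, so that its definable sets have a dimension with the following properties \cite{dries}. An infinite definable set has positive dimension and contains a $C^1$ arc with non-vanishing velocity. A definable subset of $\R^k$ of dimension less than $k$ is a null set. Definable maps do not increase dimension. Finally, for a definable map, the points with an $e$-dimensional fiber form a definable set $B$, whose preimage has dimension $e+\dim B$.

The second tool is the degree of a complex affine variety, defined as the sum of the degrees of its irreducible components \cite{heintz}. It satisfies B\'ezout's inequality $\deg(Y\cap Y')\leq\deg Y\deg Y'$, and it does not increase when passing to the closure of a linear projection. If $Y$ is irreducible and some coordinates $u_1,\ldots,u_m$ form a transcendence basis of its function field $\CC(Y)$, then $[\CC(Y):\CC(u_1,\ldots,u_m)]\leq\deg Y$.

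We start with the algebraic part of the proof. Its subject is the equation
\begin{equation}\label{eq:fixed}
\bW=\sum_{s=1}^n\lambda_s\nabla_\bW f_\bW(x_s),
\end{equation}
where $\lambda\in\R^n$ is fixed and may have any signs. The first lemma will show that a solution is determined, up to finitely many choices, by its activations. Below, $w\cdot h$ is the bilinear product on $\CC^d$.

\begin{lemm}\label{lemm:neuron}
Let $h_1,\ldots,h_k\in\R^d$ and $\alpha_1,\ldots,\alpha_k\in\CC$. Only finitely many $w\in\CC^d$ satisfy $w\cdot h_s\neq0$ for all $s$ and
\begin{equation}
w=\sum_{s=1}^k\frac{\alpha_s}{w\cdot h_s}\,h_s.
\end{equation}
\end{lemm}
\begin{proof}
Given a solution $w$, let $I=\{s : |w\cdot h_s|\leq1\}$. Since the $h_s$ are real, we can form the orthogonal projection $\pi$ onto the span of $\{h_s\}_{s\in I}$, and extend it $\CC$-linearly. The vector $\pi w$ is a linear function, depending only on $I$, of the numbers $w\cdot h_s$ with $s\in I$. The remainder
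\[
w-\pi w=\sum_{s\notin I}\frac{\alpha_s}{w\cdot h_s}\,(h_s-\pi h_s)
\]
has norm at most $\sum_s|\alpha_s|\|h_s\|$. As there are finitely many sets $I$, the solutions are bounded. A bounded constructible subset of $\CC^d$ is finite.
\end{proof}

The second lemma is the only place where the arithmetic of $r$ enters.

\begin{lemm}\label{lemm:logjac}
Let $F$ be an extension of degree at most $e$ of the rational function field $\CC(u_1,\ldots,u_m)$, and let $z_1,\ldots,z_m\in F$ be non-zero. If $r$ is transcendental, or an integer larger than $e$, then
\begin{equation}\label{eq:logjac}
\det\left(I-r\left(\frac{u_l}{z_k}\frac{\partial z_k}{\partial u_l}\right)_{k,l}\right)\neq0.
\end{equation}
\end{lemm}
\begin{proof}
Order $\mathbb Q^m$ lexicographically, and consider the field of Hahn series $\sum_{\nu\in\mathbb Q^m}c_\nu u^\nu$, with complex coefficients and well-ordered support. It contains $\CC(u_1,\ldots,u_m)$ and is algebraically closed \cite{maclane}, so we may regard $F$ as a subfield. The termwise operator $u^\nu\mapsto\nu[l]\,u^\nu$ is a derivation. It agrees with $u_l\,\partial/\partial u_l$ on $F$, because derivations extend uniquely to algebraic extensions in characteristic zero.

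Let $\nu_k$ be the lowest exponent of $z_k$. Then
\[
\frac{u_l}{z_k}\frac{\partial z_k}{\partial u_l}=\nu_k[l]+(\text{terms with positive exponents}).
\]
Therefore the constant term of the series \eqref{eq:logjac} is $p(r)$, where $p(t)=\det(I-t\,(\nu_k[l])_{k,l})$.

The lowest exponents of the non-zero elements of $F$ form a group $\Gamma\supseteq\mathbb Z^m$. Its index $e'=[\Gamma:\mathbb Z^m]$ is at most $e$, since elements whose lowest exponents lie in distinct cosets are linearly independent over $\CC(u_1,\ldots,u_m)$. The determinant of any $m$ vectors of $\Gamma$ lies in $\frac1{e'}\mathbb Z$. By multilinearity, $e'p$ has integer coefficients, and its constant term is $e'$. Thus the roots of $p$ are algebraic, and its integer roots divide $e'$.
\end{proof}

\begin{prop}\label{prop:finite}
Suppose that $r$ is transcendental, or an integer larger than $2^{4^N}$. Then, for all inputs and all $\lambda\in\R^n$, equation \eqref{eq:fixed} has finitely many solutions in $\cW$.
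\end{prop}
\begin{proof}
Define the forward and backward passes on the input $x_s$ by
\[
u^0_s=x_s,\quad z^j_s=W_ju^{j-1}_s,\quad u^j_s=\sigma(z^j_s),\qquad \delta^L_s=\lambda_s,\quad \delta^j_s=\sigma'(z^j_s)\odot W_{j+1}^\top\delta^{j+1}_s,
\]
where $1\leq j<L$ and $\odot$ is the entrywise product. Then \eqref{eq:fixed} says that $W_j=\sum_s\delta^j_s(u^{j-1}_s)^\top$ for $1\leq j\leq L$.

Suppose that there are infinitely many solutions. Then there is a $C^1$ arc of solutions, with non-vanishing velocity, along which every $z^j_s[i]$ has a constant sign in $\{-,0,+\}$. Let $\Omega$ be the set of triples $(j,i,s)$, $1\leq j<L$, with $u^j_s[i]\neq0$ on the arc. Outside $\Omega$, both $u^j_s[i]$ and $\delta^j_s[i]$ vanish. Inside $\Omega$, we have $z^j_s[i]\neq0$. Since $z\sigma'(z)=r\sigma(z)$, the arc satisfies
\begin{equation}\label{eq:variety}
\begin{aligned}
z^j_s[i]&=W_j[i,:]\,u^{j-1}_s &&\text{for }(j,i,s)\in\Omega,\\
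z^j_s[i]\;\delta^j_s[i]&=r\,u^j_s[i]\;(W_{j+1}^\top\delta^{j+1}_s)[i] &&\text{for }(j,i,s)\in\Omega,\\
W_j&=\textstyle\sum_s\delta^j_s(u^{j-1}_s)^\top &&\text{for }1\leq j\leq L.
\end{aligned}
\end{equation}
We now forget the relation $u=\sigma(z)$. We regard the weights, and the entries of $z$, $u$ and $\delta$ indexed by $\Omega$, as independent complex coordinates. The other hidden entries of $u$ and $\delta$ are set to zero. There are $N'\leq N$ coordinates, and \eqref{eq:variety} consists of at most $N$ equations of degree at most $3$. They define a variety $X\subseteq\CC^{N'}$ of degree at most $3^N$. The arc lifts to the open subset $X^\circ\subseteq X$ where no $z$-coordinate vanishes.

\textbf{Step 1: the activations determine the point.} We claim that only finitely many points of $X^\circ$ have given \emph{real} $u$-coordinates. The last line of \eqref{eq:variety} determines $W_L$. Suppose that $W_{j+1}$ and the $\delta^{j+1}_s$ have been chosen, and fix a neuron $i$ of layer $j$. The right-hand side of the second line is then a known number $\alpha_s$, and $w=W_j[i,:]$ satisfies
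\[
w=\sum_{s\,:\,(j,i,s)\in\Omega}\frac{\alpha_s}{w\cdot u^{j-1}_s}\,u^{j-1}_s.
\]
By Lemma \ref{lemm:neuron}, there are finitely many choices for $W_j$. Each of them determines the $z$- and $\delta$-coordinates of layer $j$. The claim follows by descending induction on $j$.

\textbf{Step 2: lowering the dimension.} Let $Y\subseteq X$ be an irreducible variety, of dimension $m$ and degree $e$, that contains a sub-arc. In particular, $m\geq1$. Suppose that $r$ is transcendental or an integer larger than $e$. We claim that some irreducible $Y'\subset Y$, of dimension $m-1$ and degree at most $Ne^2$, also contains a sub-arc.

By Step 1, a point of the sub-arc is isolated in its fiber under the projection of $Y$ to the $u$-coordinates. The image of this projection therefore has dimension $m$. Choose $u$-coordinates $u_1,\ldots,u_m$ that form a transcendence basis of $\CC(Y)$, and let $z_1,\ldots,z_m$ be the $z$-coordinates with the same indices in $\Omega$. For each coordinate $v$ other than $u_1,\ldots,u_m$, let $g_v(u_1,\ldots,u_m,v)$ be an irreducible polynomial vanishing on $Y$. It has degree at most $e$, and $\partial g_v/\partial v$ is non-zero in $\CC(Y)$. Consider the $N'$ differential forms
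\begin{equation}\label{eq:forms}
dg_v\quad\text{for all such }v,\qquad\qquad z_k\,du_k-r\,u_k\,dz_k\quad\text{for }1\leq k\leq m.
\end{equation}
The determinant $J$ of their coefficient matrix is a polynomial of degree at most $Ne$. Along the sub-arc we have $u_k=\sigma(z_k)$, so all the forms \eqref{eq:forms} annihilate its velocity. Hence $J$ vanishes on the sub-arc. On the other hand, using the forms $dg_v$ to eliminate the differentials $dv$, we get the following identity in $\CC(Y)$:
\[
J=\pm\prod_v\frac{\partial g_v}{\partial v}\cdot\prod_kz_k\cdot\det\left(I-r\left(\frac{u_k}{z_k}\frac{\partial z_k}{\partial u_l}\right)_{k,l}\right).
\]
The last matrix is conjugate to the one in \eqref{eq:logjac} by $\operatorname{diag}(u_1,\ldots,u_m)$. By Lemma \ref{lemm:logjac}, $J$ does not vanish identically on $Y$. The components of $Y\cap\{J=0\}$ thus have dimension $m-1$ and degree at most $Ne^2$. They are finitely many closed sets covering the sub-arc, so one of them contains a smaller sub-arc.

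\textbf{Step 3: conclusion.} Start with a component $Y_0$ of $X$ that contains a sub-arc, and apply Step 2 repeatedly. The quantity $N\deg Y$ is at most squared each time. For $k\leq N$, we therefore have $N\deg Y_k\leq(N3^N)^{2^k}\leq2^{4^N}$, where we used that $N\geq5$. So the hypothesis on $r$ in Step 2 remains valid throughout. After at most $N$ steps, we reach a point that contains an arc, which is absurd.
\end{proof}

\begin{rmk}\label{rmk:circle}
Proposition \ref{prop:finite} does need a condition on $r$. Let $\sigma(z)=z^r$ with $r$ even, $\mathbf d=(2,1,1)$, $n>r/2$, $\lambda_s=1$, and $x_s=(\cos\frac{\pi s}n,\sin\frac{\pi s}n)$. Then $\sum_s(w\cdot x_s)^r$ is a positive multiple of $\|w\|^r$, and \eqref{eq:fixed} has a circle of solutions.
\end{rmk}

Transversality now follows from a dimension count.

\begin{prop}\label{prop:transversal}
Suppose that \eqref{eq:fixed} has finitely many solutions for all inputs and all $\lambda\in\R^n$. Then, for all labels and almost all inputs, there are finitely many KKT points, and all of them are transversal.
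\end{prop}
\begin{proof}
First fix arbitrary inputs. For $S\subseteq\{1,\ldots,n\}$, write $q_S=(q_s)_{s\in S}$, and let $Z_S$ be the set of those $\bW$ that lie in the span of $\{\nabla q_s(\bW)\}_{s\in S}$. The pairs $(\bW,\lambda)$ with $\bW=\sum_{s\in S}\lambda_s\nabla q_s(\bW)$ form a definable set, which has finite fibers over $\lambda\in\R^S$ and projects onto $Z_S$. Hence $\dim Z_S\leq|S|$. It follows that almost every $b\in\R^n_{>0}$ has the following two properties, for every non-empty $S$:
\begin{enumerate}[label=(\alph*)]
\item only finitely many $\bW\in Z_S$ satisfy $q_S(\bW)=b_S$;
\item for $S'\subsetneq S$, no $\bW\in Z_{S'}$ satisfies $q_S(\bW)=b_S$.
\end{enumerate}
Given such a $b$, multiply each $x_s$ by $b_s^{-1/r^{L-1}}$. This replaces $q_s$ by $q_s/b_s$. A KKT point of the rescaled data, with support vectors $S$, lies in $Z_S$ and satisfies $q_S=b_S$. By (a), there are finitely many such points. If a multiplier vanished, or if the gradients were linearly dependent, then the point would lie in $Z_{S'}$ for some $S'\subsetneq S$, contradicting (b).

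The inputs for which the conclusion fails form a definable, hence measurable, set. We have shown that, once the directions of the $x_s$ are fixed, it occupies a null set of their lengths. Fubini's Theorem completes the proof.
\end{proof}

We turn to the dynamical part of the proof, which works for every $r>2$. Fix a transversal KKT point $\bW^*$, with $S$, $\lambda$, $Q$ and $T$ as in Definition \ref{def:kkt}. Write $G_{sk}(\bU)=\langle\nabla q_s(\bU),\nabla q_k(\bU)\rangle$, and let $G^*=(G_{sk}(\bW^*))_{s,k\in S}$. The matrix $G^*$ is positive definite, and by Euler's identity every entry of $G^*\lambda$ equals $M$. For $s\in S$, we introduce the fast variables $\xi_s=\beta\,(q_s(\bU)-1)$. From \eqref{eq:rescaled}, Euler's identity, and $\beta'=M\beta$, we obtain
\begin{equation}\label{eq:fast}
\xi_s'=\beta\left(\sum_{k=1}^nG_{sk}(\bU)\,\mu_k-M\right),\qquad \mu_s=\frac1{e^{\xi_s}+\chi e^{-\beta}},
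\end{equation}
where $\chi=0$ for the exponential loss and $\chi=1$ for the logistic loss. Put $\xi^*_s=-\log\lambda_s$.

\begin{lemm}\label{lemm:mult}
If $\bU(\tau)\to\bW^*$, then $\xi(\tau)\to\xi^*$. Moreover, $\mu_s\to\lambda_s$ for $s\in S$, and $\mu_s\to0$ for $s\notin S$.
\end{lemm}
\begin{proof}
For $s\notin S$, we have $\mu_s\leq e^{-\beta(q_s(\bU)-1)}\to0$. For $s\in S$, put $\rho_s=e^{-\xi_s}$, so that $\mu_s=\rho_s/(1+\chi e^{-\beta q_s(\bU)})=\rho_s(1+o(1))$. Then \eqref{eq:fast} reads
\[
\xi'=\beta\,\big(G^*(\rho-\lambda)+o(1)\,(1+\|\rho-\lambda\|)\big)\qquad\text{as }\tau\to\infty.
\]
Since all $\lambda_s$ are positive, the function $\Psi(\xi)=\sum_{s\in S}(e^{-\xi_s}+\lambda_s\xi_s)$ is proper, and has its unique minimum at $\xi^*$. Its gradient is $\lambda-\rho$. Hence $\frac{d}{d\tau}\Psi(\xi)\leq\beta\,(-c_0\|\rho-\lambda\|^2+o(1))$ for some $c_0>0$. For any $\eta>0$, the norm $\|\rho-\lambda\|$ is bounded away from zero on the set $\{\Psi\geq\Psi(\xi^*)+\eta\}$. For large $\tau$, we thus have $\frac{d}{d\tau}\Psi(\xi)\leq-1$ on this set, so $\xi$ eventually leaves it and never returns.
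\end{proof}

The next proof adapts the invariant cone argument behind the stable manifold theorem to the stiff system \eqref{eq:rescaled}.

\begin{prop}\label{prop:avoid}
Let $\bW^*$ be a transversal KKT point that is not second-order. Then the initializations of the separating trajectories with limit $\bW^*$ form a null set.
\end{prop}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto $T$, and let $B=\Pi Q|_T$. By assumption, the symmetric operator $B$ has a positive eigenvalue. Let $\kappa$ be the smallest one. We split each $v\in T$ as $v_++v_-$, along the positive and the non-positive eigenspaces of $B$.

Let $\varepsilon>0$, and let $\tau_0$ satisfy $\beta(\tau_0)\geq1/\varepsilon$. Call a solution of \eqref{eq:rescaled} \emph{trapped} if $\|\bU-\bW^*\|\leq\varepsilon$ and $\|\xi-\xi^*\|\leq\varepsilon$ for all $\tau\geq\tau_0$. By Remark \ref{rmk:conv} and Lemma \ref{lemm:mult}, every trajectory with limit $\bW^*$ is trapped for some integer $\tau_0$. The map $\bW(0)\mapsto\bU(\tau_0)$ is a $C^1$ diffeomorphism onto an open set. So it suffices to find an $\varepsilon$ such that, for every $\tau_0$, the values $\bU(\tau_0)$ of the trapped solutions form a null set.

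Consider two trapped solutions $\bU$ and $\tilde\bU$, and put
\[
\Delta=\bU-\tilde\bU,\qquad v=\Pi\Delta,\qquad \zeta=\xi-\tilde\xi.
\]
In this proof, $o(1)$ and $O(\cdot)$ refer to $\varepsilon\to0$, uniformly in $\tau\geq\tau_0$, in $\tau_0$, and in the two solutions. For $s\in S$, we have $\zeta_s/\beta=\langle\nabla q_s(\bW^*),\Delta\rangle+o(1)\|\Delta\|$. These gradients span $T^\perp$, and $1/\beta\leq\varepsilon$, so
\begin{equation}\label{eq:delta}
\Delta=v+o(1)\,(\|v\|+\|\zeta\|).
\end{equation}
For $s\in S$, equation \eqref{eq:fast} gives $\mu_s=\lambda_s+o(1)$ and $\mu_s-\tilde\mu_s=-(\lambda_s+o(1))\zeta_s$. Also, $\Pi\nabla q_s(\tilde\bU)=o(1)$. For $s\notin S$, we have $q_s\geq1+\eta$ near $\bW^*$ for some $\eta>0$. Hence $\mu_s=o(1)$, and $\mu_s-\tilde\mu_s=O(\beta e^{-\eta\beta})\|\Delta\|=o(1)\|\Delta\|$. Now subtract the two copies of \eqref{eq:rescaled}, and the two copies of \eqref{eq:fast}:
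\begin{align*}
v'&=-v+\sum_k\mu_k\,\Pi\big(\nabla q_k(\bU)-\nabla q_k(\tilde\bU)\big)+\sum_k(\mu_k-\tilde\mu_k)\,\Pi\nabla q_k(\tilde\bU),\\
\zeta_s'/\beta&=\sum_k\big(G_{sk}(\bU)-G_{sk}(\tilde\bU)\big)\mu_k+\sum_kG_{sk}(\tilde\bU)(\mu_k-\tilde\mu_k).
\end{align*}
Let $\Lambda=\operatorname{diag}(\lambda_s)$. Inserting the estimates above, and using that the $q_k$ are $C^2$, we get
\begin{equation}\label{eq:twopoint}
v'=Bv+o(1)\,(\|v\|+\|\zeta\|),\qquad \zeta'=\beta\,\big(-G^*\Lambda\zeta+O(\|v\|)+o(1)\|\zeta\|\big).
\end{equation}
Put $R=(\zeta^\top\Lambda\zeta)^{1/2}$. As $\Lambda G^*\Lambda$ is positive definite, there are $c_1,c_2>0$ such that, for all small $\varepsilon$,
\[
(R^2)'\leq\beta R\,(-c_1R+c_2\|v\|).
\]
Set $K=2c_2/c_1$, and consider the cone $\max\{\|v_-\|,R/K\}\leq\|v_+\|$. Inside it, $\|v\|\leq\sqrt2\,\|v_+\|$ and $\|\zeta\|=O(\|v_+\|)$. So we can fix $\varepsilon$ such that, at every point of the cone with $v_+\neq0$,
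\[
(\|v_+\|^2)'\geq\kappa\|v_+\|^2,\qquad (\|v_-\|^2)'\leq\tfrac\kappa2\|v_+\|^2,\qquad (R^2)'<0\ \text{ if }R=K\|v_+\|.
\]
If $(v,\zeta)$ is in the interior of the cone at time $\tau_0$, these inequalities keep it there, and force $\|v_+\|\to\infty$. This is impossible, because $\|\Delta\|\leq2\varepsilon$. Therefore any two trapped solutions satisfy
\begin{equation}\label{eq:graph}
\|v_+\|\leq\max\{\|v_-\|,R/K\}\qquad\text{at time }\tau_0.
\end{equation}
By transversality, $\bU\mapsto(\Pi\bU,q_S(\bU))$ is a $C^1$ chart near $\bW^*$, and we may assume that it covers the ball of radius $\varepsilon$. At the fixed time $\tau_0$, the vector $\xi$ is an affine function of $q_S$. Thus \eqref{eq:graph} says that, on the set of trapped values, the coordinate $(\Pi\bU)_+$ is a Lipschitz function of the remaining coordinates. Such a set is null.
\end{proof}

It remains to show that second-order points are narrow. The idea is to rescale some neurons, and to let the other neurons of the layer compensate.

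\begin{prop}\label{prop:sparse}
Every second-order KKT point $\bW^*$ satisfies statements (i) and (ii) of Theorem \ref{thm:main}.
\end{prop}
\begin{proof}
Let $\bW(\epsilon)$ be a smooth curve with $\bW(0)=\bW^*$, along which $q_S$ is constant. Then $\phi(\epsilon)=\|\bW(\epsilon)\|^2$ satisfies
\begin{equation}\label{eq:test}
\phi'(0)=0,\qquad\phi''(0)\geq0.
\end{equation}
Indeed, along the curve, $\phi/2$ differs by a constant from $\frac12\|\bW\|^2-\sum_{s\in S}\lambda_sq_s(\bW)$. This function has gradient zero and Hessian $-Q$ at $\bW^*$, and the velocity of the curve lies in $T$.

Fix a hidden layer $j$, and denote by $w_i$ and $a_i$ the incoming and outgoing weights of its $i$-th neuron. The curve $(e^{\epsilon/r}w_i,e^{-\epsilon}a_i)$ preserves the function of the network, so \eqref{eq:test} gives $\|w_i\|^2=r\|a_i\|^2$. In particular, both vectors are non-zero for a surviving neuron.

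Suppose that $k$ neurons survive in the layer. Let $A\in\R^{d_{j+1}\times k}$ have their outgoing weights as columns, and let $H\in\R^{k\times|S|}$ have their activations on the support vectors as rows. Let $P$ be the orthogonal projection of $\R^k$ onto the column space of $H$. Given a diagonal matrix $E=\operatorname{diag}(\eta_1,\ldots,\eta_k)$, put $C=2AE(I-P)$, and consider the curve
\[
w_i(\epsilon)=e^{\epsilon\eta_i/r}w_i,\qquad A(\epsilon)=(A+\epsilon C)\,e^{-\epsilon E},
\]
with all other weights fixed. The activations become $e^{\epsilon E}H$. Since $CH=0$, the next layer still receives $AH$ on the support vectors, so $q_S$ is constant. Using $\|w_i\|^2=r\|a_i\|^2$, the coefficient of $\epsilon^2$ in $\phi$ is
\[
\tfrac2r\|AE\|^2+2\|AE\|^2-4\langle AE,C\rangle+\|C\|^2=\left(2+\tfrac2r\right)\|AE\|^2-4\|AE(I-P)\|^2.
\]
It is non-negative by \eqref{eq:test}. Equivalently,
\begin{equation}\label{eq:leverage}
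\|AEP\|^2\geq\frac{r-1}{2r}\,\|AE\|^2\qquad\text{for every diagonal }E.
\end{equation}

We make three choices of $E$. Write $\mathbf e_i$ for the standard basis of $\R^k$. First, $E=\mathbf e_i\mathbf e_i^\top$ gives $P[i,i]\geq\frac{r-1}{2r}$. Summing over $i$, we obtain
\[
k\leq\frac{2r}{r-1}\operatorname{rk}H\leq\frac{2r}{r-1}|S|.
\]
Second, if $j=L-1$, then $A$ is a row vector with non-zero entries, so $AE$ is an arbitrary row vector. By \eqref{eq:leverage}, $P$ has trivial kernel, and $k=\operatorname{rk}H\leq|S|$.

Third, suppose that $H[i,:]=\theta H[l,:]$ with $i\neq l$. The KKT equation for $W_{j+1}$ has the form $a_i=\sum_{s\in S}H[i,s]\,\delta^{j+1}_s$, where the backpropagated vectors $\delta^{j+1}_s$ do not depend on $i$. Hence $a_i=\theta a_l$, and $\theta\neq0$. Take $\eta_i=1/\theta$, $\eta_l=-\theta$, and all other entries zero. Then $AE=a_l(\mathbf e_i-\theta\mathbf e_l)^\top$ is non-zero, while $AEH=0$. Thus $AEP=0$, contradicting \eqref{eq:leverage}.
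\end{proof}

We can now assemble the pieces.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mathcal E$ be the set of those $r>2$ for which \eqref{eq:fixed} has infinitely many solutions, for some inputs and some $\lambda$. Since $|z|^r=\exp(r\log|z|)$, this set is definable in $\R_{\exp}$. By Proposition \ref{prop:finite}, it contains no transcendental number and no integer larger than $2^{4^N}$. Being countable and definable, it is finite.

Let $r\notin\mathcal E$. By Proposition \ref{prop:transversal}, for almost all inputs there are finitely many KKT points, all of them transversal. By Theorem \ref{thm:known}, every separating trajectory has one of them as its limit. By Proposition \ref{prop:avoid}, outside a null set of initializations this limit is second-order. Proposition \ref{prop:sparse} then gives (i) and (ii).

For (iii), the growth of the surviving neurons follows from Remark \ref{rmk:conv}. Let $\omega(\tau)$ collect the entries of $\bU(\tau)$ that are incoming or outgoing weights of a given pruned neuron, so that $\omega\to0$. By the chain rule, $\nabla_\omega q_s(\bU)=O(\|\omega\|^r)$ for bounded $\bU$. The $\mu_s$ are bounded by Lemma \ref{lemm:mult}. Thus \eqref{eq:rescaled} gives $\omega'=-\omega+O(\|\omega\|^r)$, and therefore $\|\omega\|=O(e^{-3\tau/4})$. Consequently $(e^\tau\omega)'=O(e^{(1-3r/4)\tau})$, which is integrable. Hence $e^\tau\omega$, the vector of the corresponding entries of $\bW$, converges.
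\end{proof}

\section{Conclusions and Future Work}
We have shown that gradient flow, without regularization, prunes deep power networks to a width that is linear in the number of support vectors. For monomials of large degree, this supplies the dynamical counterpart of \cite{kmssw}: in a sufficiently wide network, almost every separating trajectory converges in direction to a subnetwork. It also identifies which subnetworks attract the flow. Superfluous neurons lose both their incoming and their outgoing weights, and redundant copies almost never persist.

The main question left open concerns the exceptional exponents. Our argument does not decide whether a given small integer, such as $r=3$, belongs to $\mathcal E$. Remark \ref{rmk:circle} shows that finiteness can fail for special data, but only the conclusion of Proposition \ref{prop:transversal} is needed, and we expect it to hold for every $r>2$. We also do not prove that the limit is a local optimum of \eqref{eq:margin}, since $Q$ might be degenerate on $T$.

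Finally, our statements are asymptotic, and the surviving neurons outgrow the others only logarithmically in $t$. Finite-time versions, and versions for discrete or stochastic steps, would be valuable. ReLU itself calls for different ideas, since the inequality \eqref{eq:leverage} becomes vacuous at $r=1$.

\begin{thebibliography}{99}\small

\bibitem{attouch} H.~Attouch and R.~Cominetti. A dynamical approach to convex minimization coupling approximation with the steepest descent method. \emph{J. Differential Equations} 128, 1996.

\bibitem{ax} J.~Ax. On Schanuel's conjectures. \emph{Ann. of Math.} 93, 1971.

\bibitem{bkw} M.~Bays, J.~Kirby, and A.~J.~Wilkie. A Schanuel property for exponentially transcendental powers. \emph{Bull. Lond. Math. Soc.} 42, 2010.

\bibitem{bmz} E.~Bombieri, D.~Masser, and U.~Zannier. Anomalous subvarieties: structure theorems and applications. \emph{Int. Math. Res. Not.}, 2007.

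\bibitem{chen} F.~Chen, D.~Kunin, A.~Yamamura, and S.~Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. \emph{NeurIPS}, 2023.

\bibitem{davis} D.~Davis and D.~Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. \emph{Found. Comput. Math.} 22, 2022.

\bibitem{dries} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{finkel} B.~Finkel, J.~I.~Rodriguez, C.~Wu, and T.~Yahl. Activation degree thresholds and expressiveness of polynomial neural networks. arXiv:2408.04569, 2024.

\bibitem{frankle} J.~Frankle and M.~Carbin. The lottery ticket hypothesis: finding sparse, trainable neural networks. \emph{ICLR}, 2019.

\bibitem{grill} T.~Grill, K.~Kohn, and G.~L.~Marchetti. Boundary and singularities of shallow monomial networks. arXiv:2612.13163, 2026.

\bibitem{grohs} P.~Grohs and M.~Tr\"odler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.

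\bibitem{gunasekar} S.~Gunasekar, J.~D.~Lee, D.~Soudry, and N.~Srebro. Implicit bias of gradient descent on linear convolutional networks. \emph{NeurIPS}, 2018.

\bibitem{heintz} J.~Heintz. Definability and fast quantifier elimination in algebraically closed fields. \emph{Theoret. Comput. Sci.} 24, 1983.

\bibitem{jacobs} T.~Jacobs and G.~Mont\'ufar. Implicit bias of mirror flow in homogeneous neural networks: sparse and dense feature learning. arXiv:2605.19458, 2026.

\bibitem{jacot} A.~Jacot, E.~Golikov, C.~Hongler, and F.~Gabriel. Feature learning in $L_2$-regularized DNNs: attraction/repulsion and sparsity. \emph{NeurIPS}, 2022.

\bibitem{jitel} Z.~Ji and M.~Telgarsky. Directional convergence and alignment in deep learning. \emph{NeurIPS}, 2020.

\bibitem{kileel} J.~Kileel, M.~Trager, and J.~Bruna. On the expressive power of deep polynomial neural networks. \emph{NeurIPS}, 2019.

\bibitem{kmssw} K.~Kohn, G.~L.~Marchetti, F.~Shabir, V.~Shahverdi, and W.~Wang. Singular learning and Occam's razor in deep monomial networks. arXiv:2606.28464, 2026.

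\bibitem{kumar} A.~Kumar and J.~Haupt. Towards understanding gradient flow dynamics of homogeneous neural networks beyond the origin. arXiv:2502.15952, 2025.

\bibitem{lee} J.~D.~Lee, M.~Simchowitz, M.~I.~Jordan, and B.~Recht. Gradient descent only converges to minimizers. \emph{COLT}, 2016.

\bibitem{lyuli} K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.

\bibitem{maclane} S.~Mac Lane. The universality of formal power series fields. \emph{Bull. Amer. Math. Soc.} 45, 1939.

\bibitem{invitation} G.~L.~Marchetti, V.~Shahverdi, S.~Mereta, M.~Trager, and K.~Kohn. Algebra unveils deep learning: an invitation to neuroalgebraic geometry. \emph{ICML}, 2025.

\bibitem{nacson} M.~S.~Nacson, S.~Gunasekar, J.~D.~Lee, N.~Srebro, and D.~Soudry. Lexicographic and depth-sensitive margins in homogeneous and non-homogeneous deep models. \emph{ICML}, 2019.

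\bibitem{nouiehed} M.~Nouiehed, J.~D.~Lee, and M.~Razaviyayn. Convergence to second-order stationarity for constrained non-convex optimization. arXiv:1810.02024, 2018.

\bibitem{rao} B.~D.~Rao and K.~Kreutz-Delgado. An affine scaling methodology for best basis selection. \emph{IEEE Trans. Signal Process.} 47, 1999.

\bibitem{safran} I.~Safran, G.~Vardi, and J.~D.~Lee. On the effective number of linear regions in shallow univariate ReLU networks: convergence guarantees and implicit bias. \emph{NeurIPS}, 2022.

\bibitem{razor} V.~Shahverdi, G.~L.~Marchetti, and K.~Kohn. Learning on a razor's edge: identifiability and singularity of polynomial neural networks. \emph{ICLR}, 2026.

\bibitem{soudry} D.~Soudry, E.~Hoffer, M.~S.~Nacson, S.~Gunasekar, and N.~Srebro. The implicit bias of gradient descent on separable data. \emph{J. Mach. Learn. Res.} 19, 2018.

\bibitem{vardi} G.~Vardi, O.~Shamir, and N.~Srebro. On margin maximization in linear and ReLU networks. \emph{NeurIPS}, 2022.

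\bibitem{watanabe} S.~Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.

\bibitem{wilkie} A.~J.~Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1996.

\end{thebibliography}

\newpage
\appendix

\section{Sharpness of the Width Bound}\label{app:sharp}
This appendix shows that the bound in Theorem \ref{thm:main} is attained in the last hidden layer, and is optimal up to the factor $\frac{2r}{r-1}$ in the others.

\begin{prop}
Let $r>2$, and suppose that $d_0,\ldots,d_{L-1}\geq n$. For all labels, there is a non-empty open set of inputs with the following property. For a non-empty open set of initializations, the trajectory separates the data, and at least $n$ neurons survive in every hidden layer of its limit.
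\end{prop}
\begin{proof}
First let $x_s$ be the $s$-th standard basis vector. The $s$-th \emph{chain} consists of the weights $W_j[s,s]$ for $j<L$, together with $W_L[1,s]$. Write $\bW=\bW^{\mathrm{on}}+\bW^{\mathrm{off}}$, separating the weights that lie on a chain from the others. When all the $W_j[s,s]$ with $j<L$ are positive, we have
\[
q_s(\bW^{\mathrm{on}})=y_s\,W_L[1,s]\prod_{j<L}W_j[s,s]^{r^{L-j}}.
\]
By the weighted inequality of arithmetic and geometric means, problem \eqref{eq:margin} has a unique minimizer $\bW^*$ among such weights with $\bW^{\mathrm{off}}=0$.

We claim that $\bW^*$ is a strict local minimizer of \eqref{eq:margin} in all of $\cW$. Let $\bW$ be feasible and close to $\bW^*$, and put $\epsilon=\|\bW^{\mathrm{off}}\|$. By induction on the layer, on the input $x_s$ every hidden neuron outside the $s$-th chain has pre-activation $O(\epsilon)$, and hence activation $O(\epsilon^r)$. It follows that $q_s(\bW)=q_s(\bW^{\mathrm{on}})+O(\epsilon^r)$. So $\bW^{\mathrm{on}}$ becomes feasible after multiplication by a factor $1+O(\epsilon^r)$, and
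\[
\|\bW\|^2\geq\|\bW^*\|^2+\epsilon^2-O(\epsilon^r).
\]
Since $r>2$, this proves the claim when $\epsilon>0$. When $\epsilon=0$, it follows from the uniqueness of $\bW^*$.

Equivalently, the margin $\gamma=\min_sq_s$, restricted to the unit sphere, has a positive strict local maximum at $\bW^*/\|\bW^*\|$. Choose a closed spherical cap around this point, on which no weight of a chain vanishes, and such that $\gamma$ is larger at the center than anywhere on the boundary. This inequality, and the positivity of $\gamma$ at the center, persist for all inputs in a neighborhood of the chosen ones. Fix inputs in this neighborhood.

The smoothed margin of $\bW$ is at most $\gamma(\bW/\|\bW\|)$. Along the ray through $\bW^*$, it tends to the value of $\gamma$ at the center of the cap. So there is a non-empty open set of initializations whose direction lies in the cap, whose loss is below $\ell(0)$, and whose smoothed margin exceeds the maximum of $\gamma$ on the boundary. By Theorem \ref{thm:known}, the smoothed margin does not decrease, so the direction of such a trajectory never leaves the cap. Hence all $n$ chains survive in its limit.
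\end{proof}

\end{document}
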